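\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{array,booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{problemsetting}{Problem Setting}

\newcommand{\R}{\mathbb{R}}
\newcommand{\feps}{\epsilon_{\mathrm{f}}}
\newcommand{\fb}{\overline{f}}
\newcommand{\ab}{\overline{\alpha}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Convergence Proof for a Regularized Quasi-Newton\\ Method with Inexact Function Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Errors in function values can make a line search accept steps that increase the objective.
Hamaguchi, Marumo, and Takeda designed a quasi-Newton method that copes with such errors by switching between unregularized steps and AdaGrad-type regularized steps.
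They proved that it needs $\mathcal{O}(\varepsilon^{-2})$ iterations to find an $\varepsilon$-stationary point of a smooth nonconvex function.

We give a short, self-contained proof of their theorem, for the same algorithm and under the same assumptions.
The main observation is that the switching rule makes the observed decreases of the unregularized steps telescope, whatever happens between those steps.
The whole proof consists of one line search lemma, three telescoping sums, and the arithmetic--geometric mean inequality.
It gives an explicit constant with no logarithmic term.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the problem
\begin{equation*}
  \underset{x\in\R^n}{\mathrm{minimize}}\quad f(x)
\end{equation*}
for a continuously differentiable, possibly nonconvex function $f\colon\R^n\to\R$.
Gradients can be computed exactly, but function values are known only through an approximation $\fb$ whose error need not shrink during the run.

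For this setting, Hamaguchi, Marumo, and Takeda~\cite{HMT} proposed a quasi-Newton method with a relaxed Armijo line search and two modes.
It takes an unregularized step when the observed value has dropped to a reference level.
Otherwise, it regularizes the Hessian approximation with an AdaGrad-Norm scale~\cite{WWB}.
Their main result~\cite[Theorem~1]{HMT} is that the mean squared gradient norm over $k_{\max}$ iterations is $\mathcal{O}(1/k_{\max})$.

The difficulty is that the two modes interleave.
An unregularized step may increase $f$, and its gradient does not enter the AdaGrad-Norm scale.
A regularized step may increase $\fb$.
The proof in~\cite{HMT} therefore converts the progress of every step into a change of the true objective, controls the conversion errors, and solves an inequality with linear, square-root, and logarithmic terms.

In this work, we show that this conversion is unnecessary.
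If $k<k'$ are consecutive unregularized iterations, the switching rule itself forces
\begin{equation}\label{eq:idea}
  \fb(x_{k'})\le\fb(x_{k+1}).
\end{equation}
Thus the regularized steps in between, taken together, never give back the observed gain of step $k$.
The Armijo inequalities of the unregularized steps can then be summed directly in terms of $\fb$.
The remaining steps are split at a threshold on the regularization parameter.
Below it, we sum increments of the AdaGrad-Norm scale, and above it, we sum decreases of $f$.

\subsection{Comparison With Related Work}

\begin{table}[t]
  \centering\small
  \caption{The two proofs of the convergence theorem. Here $\mu_k$ is the regularization parameter.}
  \label{tab:comparison}
  \smallskip
  \begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.23\linewidth}>{\raggedright\arraybackslash}p{0.38\linewidth}>{\raggedright\arraybackslash}p{0.32\linewidth}@{}}
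    \toprule
     & Hamaguchi et al.~\cite{HMT} & This paper\\
    \midrule
    Auxiliary results & Eight lemmas and a proposition & Three lemmas\\
    \addlinespace
    True versus observed decrease & Compared in both directions, also on steps that increase $f$ & Compared once, at trial points that do not increase $f$\\
    \addlinespace
    Steps with $\mu_k=0$ & Converted to true decreases & Summed in observed values\\
    \addlinespace
    Steps with $\mu_k>0$ & Expansion in $1/\mu_k$, then a square-root sum and a logarithmic sum & A threshold and a square-root sum\\
    \addlinespace
    Final step & Two auxiliary optimization problems & $2uv\le u^2+v^2$\\
    \bottomrule
  \end{tabular}
\end{table}

The only earlier proof of the theorem that we know is the original one, and Table~\ref{tab:comparison} compares it with ours.
We retain two of its ideas and prove both in full.
Our Lemma~\ref{lem:ls} condenses the line search analysis in~\cite[Lemmas~1 and~3, Proposition~1]{HMT}; for absolute errors, an argument of this type appears in Berahas, Byrd, and Nocedal~\cite{BBN}.
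The summation of the relaxation terms in our Lemma~\ref{lem:zero} comes from~\cite[Lemma~4]{HMT}.
The new ingredient is~\eqref{eq:idea}, which~\cite{HMT} does not use.

Our treatment of the regularized steps draws on known analyses of AdaGrad.
Ward, Wu, and Bottou~\cite[Theorem~2.2]{WWB} split the iterations according to whether the scale exceeds a multiple of the smoothness constant.
Following them, Traor\'e and Pauwels~\cite[Lemmas~2 and~3]{TP} bound a sum of squared gradient norms in terms of its own square root, as we do in our last step.
The square-root summation in Lemma~\ref{lem:small} is standard; see~\cite{ACG} and~\cite[Lemma~3.1]{GJT}.
These analyses do not cover interleaved steps that are accepted on noisy values and omitted from the scale.

\subsection{Organization of the Paper}

Section~\ref{sec:prelim} states the error model and the algorithm.
Section~\ref{sec:analysis} contains the complete proof and compares its constant with the original one.
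Section~\ref{sec:practical} treats two implementation choices, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and Problem Setting}\label{sec:prelim}

The model and the method in this section are those of~\cite{HMT}, in slightly different notation.

\subsection{Problem Setting}

\begin{problemsetting}
The method has access to $\nabla f$ and to a function $\fb\colon\R^n\to\R$ such that, for a given $\feps\in[0,1)$ and all $x\in\R^n$,
\begin{equation}\label{eq:model}
  |f(x)-\fb(x)|\le\feps\max(1,|f(x)|).
\end{equation}
\end{problemsetting}

\subsection{Regularized Quasi-Newton Method}

Algorithm~\ref{alg} states the method.
For the gradient $g_k$ and the search direction $d_k$ at $x_k$, write
\begin{equation*}
  q_k:=-g_k^\top d_k .
\end{equation*}
The line search accepts a step size $\alpha$ if
\begin{equation}\label{eq:armijo}
  c\alpha q_k\le\fb(x_k)-\fb(x_k+\alpha d_k)+\Delta(x_k,x_k+\alpha d_k),
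\end{equation}
where the relaxation term is
\begin{equation*}
  \Delta(x,y):=\frac{2\feps}{1-\feps}\max\bigl(1,\fb(x),-\fb(y)\bigr)\ge0.
\end{equation*}
All iteration indices range over $K:=\{0,\dots,k_{\max}-1\}$, and $K^0:=\{k\in K\mid\mu_k=0\}$ is the set of unregularized iterations.
We use the convention $\min\emptyset=+\infty$, so that $0\in K^0$.

\begin{algorithm}[ht]
  \DontPrintSemicolon
  \caption{The method of Hamaguchi, Marumo, and Takeda~\cite[Algorithms~1 and~2]{HMT}}
  \label{alg}
  \KwIn{$x_0$, $k_{\max}\ge1$, $\feps$, $c\in(0,1)$, $\varsigma\in(0,1)$, $0<\theta_{\min}\le\theta_{\max}$, $0<\beta_{\min}<\beta_{\max}<1$}
  $G_{-1}\gets\sqrt{\varsigma}$\;
  \For{$k=0,1,\dots,k_{\max}-1$}{
    $g_k\gets\nabla f(x_k)$,\quad $r_k\gets\min\{\fb(x_j)-\Delta_j\mid j<k,\ \mu_j=0\}$\;
    \eIf{$\fb(x_k)\le r_k$}{
      $G_k\gets G_{k-1}$,\quad $\mu_k\gets0$\;
    }{
      $G_k\gets(G_{k-1}^2+\norm{g_k}^2)^{1/2}$,\quad $\mu_k\gets\theta_kG_k$ for some $\theta_k\in[\theta_{\min},\theta_{\max}]$\;
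    }
    Choose a symmetric matrix $B_k$ and set $d_k\gets-(B_k+\mu_kI)^{-1}g_k$,\quad $\alpha\gets1$\;
    \While{\eqref{eq:armijo} fails}{
      $\alpha\gets\beta\alpha$ for some $\beta\in[\beta_{\min},\beta_{\max}]$\;
    }
    $\alpha_k\gets\alpha$,\quad $x_{k+1}\gets x_k+\alpha_kd_k$,\quad $\Delta_k\gets\Delta(x_k,x_{k+1})$\;
  }
\end{algorithm}

\section{Theoretical Analysis}\label{sec:analysis}

The plan is to bound $\sum_{k\in K}q_k$ independently of $k_{\max}$.
The convergence rate then follows in one line.

\subsection{Assumptions}

The problem setting and the following three assumptions, which are those of~\cite{HMT}, are in force from now on.

\begin{assumption}\label{ass:lower}
The infimum $f^*:=\inf_{x\in\R^n}f(x)$ is finite.
\end{assumption}

\begin{assumption}\label{ass:smooth}
For some $L>0$ and all $x,y\in\R^n$, we have $f(y)\le f(x)+\nabla f(x)^\top(y-x)+\frac L2\norm{y-x}^2$.
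\end{assumption}

\begin{assumption}\label{ass:B}
For some $0<m\le M$ and all $k$, we have $mI\preceq B_k\preceq MI$.
\end{assumption}

The map $t\mapsto t-\feps\max(1,|t|)$ is increasing, so~\eqref{eq:model} and Assumption~\ref{ass:lower} show that $\fb$ is bounded below by $\fb^*:=f^*-\feps\max(1,|f^*|)$.
Define
\begin{equation*}
  \tau:=\frac{L}{2(1-c)},\qquad
  \ab:=\beta_{\min}\min\Bigl(1,\frac m\tau\Bigr),\qquad
  \Delta_{\max}:=\frac{2\feps}{1-\feps}\max\bigl(1,\fb(x_0),-\fb^*\bigr).
\end{equation*}
Since $q_k=d_k^\top(B_k+\mu_kI)d_k=g_k^\top(B_k+\mu_kI)^{-1}g_k$, Assumption~\ref{ass:B} gives $(m+\mu_k)\norm{d_k}^2\le q_k$ and
\begin{equation}\label{eq:q}
  \frac{\norm{g_k}^2}{M+\mu_k}\le q_k\le\frac{\norm{g_k}^2}{m+\mu_k}.
\end{equation}
Assumption~\ref{ass:smooth} then gives, for every $\alpha>0$,
\begin{equation}\label{eq:descent}
  f(x_k)-f(x_k+\alpha d_k)
  \ge\alpha q_k-\frac L2\alpha^2\norm{d_k}^2
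  \ge\Bigl(1-(1-c)\frac{\tau\alpha}{m+\mu_k}\Bigr)\alpha q_k .
\end{equation}

\subsection{Backtracking Stage}

The first lemma is the only place where a true decrease is compared with an observed one.

\begin{lemma}\label{lem:ls}
Every line search terminates with $\ab\le\alpha_k\le1$.
If $\mu_k>\tau$, then $cq_k\le f(x_k)-f(x_{k+1})$.
\end{lemma}

\begin{proof}
Let $0<\alpha\le(m+\mu_k)/\tau$ and $y:=x_k+\alpha d_k$.
By~\eqref{eq:descent},
\begin{equation}\label{eq:true}
  f(x_k)-f(y)\ge c\alpha q_k\ge0.
\end{equation}
Put $R:=\max(1,f(x_k),-f(y))$.
Then $-R\le f(y)\le f(x_k)\le R$, so by~\eqref{eq:model} the errors at $x_k$ and $y$ are each at most $\feps R$.
In particular, $\max(1,\fb(x_k),-\fb(y))\ge R-\feps R$, and hence $\Delta(x_k,y)\ge2\feps R$.
The relaxation term thus covers both errors, and~\eqref{eq:true} implies~\eqref{eq:armijo}.

So only step sizes larger than $(m+\mu_k)/\tau$ can be rejected.
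Since $\beta_{\max}<1$, the search terminates, with $\alpha_k=1$ or $\alpha_k>\beta_{\min}m/\tau$.
If $\mu_k>\tau$, the first trial $\alpha=1$ satisfies~\eqref{eq:true} and is accepted.
\end{proof}

\subsection{Bound for the case \texorpdfstring{$\mu_k=0$}{mu = 0}}

The unregularized steps are handled entirely in terms of observed values.

\begin{lemma}\label{lem:zero}
We have
\begin{equation*}
  \sum_{k\in K^0}\alpha_kq_k\le P_0:=\frac{2(\fb(x_0)-\fb^*)+\Delta_{\max}}{c}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $k<k'$ be consecutive elements of $K^0$.
The switching rule gives
\begin{equation}\label{eq:record}
  \fb(x_{k'})\le r_{k'}=r_{k+1}\le\fb(x_k)-\Delta_k .
\end{equation}
It also gives $\fb(x_{k'})\le\fb(x_{k+1})$: either $k+1=k'$, or $k+1\notin K^0$ and then $\fb(x_{k+1})>r_{k+1}$.
Inserting these two facts into~\eqref{eq:armijo}, we obtain
\begin{equation*}
  c\alpha_kq_k\le\bigl(\fb(x_k)-\fb(x_{k+1})\bigr)+\Delta_k\le2\bigl(\fb(x_k)-\fb(x_{k'})\bigr).
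\end{equation*}
For the last element $\ell$ of $K^0$, repeated use of~\eqref{eq:record} shows that $\fb(x_\ell)\le\fb(x_0)$.
Since $\fb\ge\fb^*$, we get $\Delta_\ell\le\Delta_{\max}$, and~\eqref{eq:armijo} yields
\begin{equation*}
  c\alpha_\ell q_\ell\le2\bigl(\fb(x_\ell)-\fb^*\bigr)+\Delta_{\max}.
\end{equation*}
The sum of these bounds over $K^0$ telescopes to $cP_0$.
\end{proof}

\subsection{Bound for the case \texorpdfstring{$0<\mu_k\le\tau$}{0 < mu <= tau}}

Weakly regularized steps are paid for by the growth of $G_k$.

\begin{lemma}\label{lem:small}
We have
\begin{equation*}
  \sum_{k:\,0<\mu_k\le\tau}\alpha_kq_k\le P_+:=\frac{2\tau}{\theta_{\min}^2}.
\end{equation*}
\end{lemma}

\begin{proof}
For each $k$ in the sum, \eqref{eq:q} and $G_{k-1}\le G_k$ give
\begin{equation*}
  \alpha_kq_k\le\frac{\norm{g_k}^2}{\mu_k}
  \le\frac{G_k^2-G_{k-1}^2}{\theta_{\min}G_k}
  \le\frac{2(G_k-G_{k-1})}{\theta_{\min}}.
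\end{equation*}
The sequence $(G_k)$ is positive and nondecreasing, and $G_k\le\tau/\theta_{\min}$ for each such $k$.
These increments $G_k-G_{k-1}$ therefore add up to at most $\tau/\theta_{\min}$.
\end{proof}

\subsection{Global Convergence Rate}

We can now prove~\cite[Theorem~1]{HMT}.
Define
\begin{equation*}
  Q:=\frac1c\Bigl(f(x_0)-f^*+\frac{P_0+P_+}{\ab}\Bigr),\qquad
  C:=\varsigma+2MQ+\theta_{\max}^2Q^2 .
\end{equation*}
Neither constant depends on $k_{\max}$.

\begin{theorem}\label{thm:main}
In the problem setting of Section~\ref{sec:prelim} and under Assumptions~\ref{ass:lower}--\ref{ass:B}, every run of Algorithm~\ref{alg} satisfies
\begin{equation*}
  \frac1{k_{\max}}\sum_{k=0}^{k_{\max}-1}\norm{g_k}^2\le\frac{C}{k_{\max}}.
\end{equation*}
\end{theorem}

\begin{proof}
If $\mu_k>\tau$, Lemma~\ref{lem:ls} gives $f(x_k)-f(x_{k+1})\ge cq_k$.
If $\mu_k\le\tau$, we use~\eqref{eq:descent} with $\tau\alpha_k/(m+\mu_k)\le\tau/m\le1/\ab$, and then $\alpha_k\ge\ab$, to get
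\begin{equation*}
  f(x_k)-f(x_{k+1})\ge-(1-c)\frac{\alpha_kq_k}{\ab}\ge cq_k-\frac{\alpha_kq_k}{\ab}.
\end{equation*}
Summing over $K$ and applying Lemmas~\ref{lem:zero} and~\ref{lem:small}, we find
\begin{equation*}
  f(x_0)-f^*\ge c\sum_{k\in K}q_k-\frac{P_0+P_+}{\ab},
  \qquad\text{that is,}\qquad
  \sum_{k\in K}q_k\le Q.
\end{equation*}
Let $S:=\sum_{k\in K}\norm{g_k}^2$.
Every $\mu_k$ is at most $\theta_{\max}\sqrt{\varsigma+S}$, so~\eqref{eq:q} and $2uv\le u^2+v^2$ give
\begin{equation*}
  S\le\sum_{k\in K}(M+\mu_k)q_k
  \le MQ+\theta_{\max}Q\sqrt{\varsigma+S}
  \le MQ+\frac{\theta_{\max}^2Q^2+\varsigma+S}{2}.
\end{equation*}
Hence $S\le C$.
\end{proof}

In particular, if $k_{\max}\ge C\varepsilon^{-2}$, then $\norm{\nabla f(x_k)}\le\varepsilon$ for some $k<k_{\max}$.

\paragraph{Comparison of constants.}
The proof is complete, and we now check that it also recovers the dependence on the problem data obtained in~\cite{HMT}.
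In place of $C$, the original proof gives
\begin{equation*}
  C':=\max\Bigl(\frac{MF'}{c\ab},\ \frac{4\theta_{\max}^2(F')^2}{\ab^2}\Bigr),
\end{equation*}
where, with $a:=\ab\sqrt{\varsigma}/\theta_{\max}$ and $b:=(M\ab+L/2)/\theta_{\min}^2$,
\begin{equation*}
  F'=f(x_0)-f^*+\frac{2}{1-\feps}\bigl(\fb(x_0)-\fb^*+\Delta_{\max}\bigr)+a+2b\Bigl(\ln\frac{4b}{a}-1\Bigr);
\end{equation*}
see~\cite[Eqs.~(30) and~(31)]{HMT}.
Applying $\ln t\ge1-1/t$ to $t=4/3$ and $t=3b/a$ shows that the last two terms sum to at least $a/3+b/2$.
Since $b\ge(1-c)P_+/2$, it follows that
\begin{equation*}
  F'\ge f(x_0)-f^*+cP_0+\frac{1-c}{4}P_++\frac a3 .
\end{equation*}
Thus $Q\le4F'/(c^2(1-c)\ab)$ and $\sqrt{\varsigma}\le3\theta_{\max}F'/\ab$, so $C$ is at most $C'$ times a factor that depends only on $c$.
This factor is large when $c$ is close to $0$ or $1$, and we do not claim that $C\le C'$.
With the algorithmic parameters fixed, as in the complexity discussion of~\cite{HMT}, we have
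\begin{equation*}
  Q=\mathcal{O}\Bigl(f(x_0)-f^*+\max(1,L/m)\bigl(\fb(x_0)-\fb^*+\Delta_{\max}+L\bigr)\Bigr),
\end{equation*}
and the logarithmic term of $F'$ has disappeared.

\section{Practical Choices of Algorithmic Variables}\label{sec:practical}

The proof allows any admissible $B_k$, $\theta_k$, and backtracking factors.
It also covers the following two modifications from~\cite[Section~5]{HMT}.

\paragraph{Step size $\alpha_k$.}
When $\mu_k>0$, the implementation in~\cite{HMT} may shorten the first trial step size to a value in $[\beta_{\min},1]$.
The proof of Lemma~\ref{lem:ls} still gives $\alpha_k\ge\ab$.
For $\mu_k>\tau$, this first trial is accepted, and~\eqref{eq:true} gives a true decrease of at least $c\beta_{\min}q_k$.
Theorem~\ref{thm:main} therefore holds with $Q/\beta_{\min}$ in place of $Q$.

\paragraph{Regularization parameter $\mu_k$.}
An optional heuristic in~\cite{HMT} resets $G_k$ to $\sqrt{\varsigma}$ in at most $N$ unregularized iterations, for a fixed $N$.
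Lemma~\ref{lem:small} applies separately to each of the at most $N+1$ stretches separated by the resets.
Lemmas~\ref{lem:ls} and~\ref{lem:zero} and the bound $\mu_k\le\theta_{\max}\sqrt{\varsigma+S}$ are unaffected.
Theorem~\ref{thm:main} therefore holds with $(N+1)P_+$ in place of $P_+$.

\section{Conclusion}\label{sec:conclusion}

We gave a short proof of the $\mathcal{O}(\varepsilon^{-2})$ iteration bound of Hamaguchi, Marumo, and Takeda.
The quantity that telescopes is $\fb$ for unregularized steps, $G_k$ for weakly regularized steps, and $f$ in the final sum over all steps.
The error model serves only to bound $\fb$ from below and to make the line search accept short steps.

The summation in Lemma~\ref{lem:zero} does not depend on how the regularized steps are computed.
It may therefore be useful for methods that combine the same switching rule with other safeguards, or with inexact gradients.

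\end{document}
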